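\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\A{\mathbf{A}} \def\a{\mathbf{a}} \def\C{\mathbf{C}} \def\F{\mathbf{F}}
\def\f{\mathbf{f}} \def\h{\mathbf{h}} \def\I{\mathbf{I}} \def\Q{\mathbf{Q}}
\def\R{\mathbf{R}} \def\S{\mathbf{S}} \def\s{\mathbf{s}} \def\T{\mathbf{T}}
\def\U{\mathbf{U}} \def\V{\mathbf{V}} \def\X{\mathbf{X}} \def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}} \def\z{\mathbf{z}} \def\Pibs{\boldsymbol{\Pi}}
\def\Ecal{\mathcal{E}} \def\Gcal{\mathcal{G}} \def\Lcal{\mathcal{L}}
\def\Ebb{\mathbb{E}} \def\Tbb{\mathbb{T}}
\def\drm{\mathrm{d}} \def\erm{\mathrm{e}} \def\irm{\mathrm{i}}
\def\Tr{\mathrm{tr}\,} \def\Eo{E_{\mathrm{opt}}} \def\Em{E_{\mathrm{mus}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Performance limits of DoA estimation with proportionally many randomly located sources}
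\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform linear array of $M$ sensors collects $N$ snapshots of $K$ non-coherent sources with polynomially bounded powers, in white Gaussian noise. The three dimensions grow proportionally, with $K/M\to\kappa<1$ and $\lim K/N<1$. The directions of arrival (DoA) are independent and uniform in electrical angle, with no minimal spacing. For a signal to noise ratio of order $M^\beta$, $\beta\ge0$, we find the exponent of the smallest number of beamwidth cells in which an estimator must err, in the worst case over the source signals. It equals $1-s(2\beta+1)/4$, where $s\in(0,1)$ solves $\kappa\int_0^\infty \erm^{su}(\cosh u)^{-1}\drm u=\pi/2$. In particular, the set of DoA can be estimated within $o(1/N)$ if $\beta>2/s-1/2$, and cannot if $\beta<2/s-1/2$. A one-dimensional search in beamspace attains the exponent. The converse applies to every estimator, and already holds for independent Gaussian sources whose powers are spread by an arbitrarily small power of $M$. For $\beta>0$, thresholding the MUSIC pseudo-spectrum at the best level gives the exponent $1-s\beta/2$, which amounts to losing a factor $\sqrt N$ in signal to noise ratio.
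\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} uniform linear array of $M$ sensors can locate any number $K<M$ of non-coherent sources, and MUSIC \cite{schmidt} does so exactly when there is no noise. With noise, one needs to know how large the signal to noise ratio (SNR) must be. For large arrays, with a number $N$ of snapshots comparable to $M$, Vallet, Mestre and Loubaton \cite{vml} analysed MUSIC and its corrected version G-MUSIC in two geometries. One consists of finitely many fixed directions of arrival (DoA), and the other of two sources spaced on the scale of the beamwidth $2\pi/M$. Both analyses assume a separation condition: the nonzero eigenvalues of the signal part of the covariance matrix must exceed a multiple of the noise variance. For two sources, this condition is explicit and becomes more demanding as the spacing tends to zero.

An array operated at a fixed load $K/M$ meets neither geometry. If the DoA are drawn at random, a typical source has neighbours on the scale of the beamwidth, and groups of all shapes occur somewhere in the field of view. It is then not clear which groups limit the performance, nor whether this limit belongs to subspace methods or to the estimation problem itself.

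We answer these questions, at the level of exponents, for independent uniform DoA with $K/M\to\kappa\in(0,1)$. The answer involves a single function of the load. For $0\le t<1$, let
\begin{align}
J(t)=\frac2\pi\int_0^\infty\frac{\erm^{tu}}{\cosh u}\,\drm u=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1-t}.
\label{eq:J}
\end{align}
This function increases from $1$ to $\infty$, and we define $s=s(\kappa)\in(0,1)$ by
\begin{align}
\kappa J(s)=1 .
\label{eq:s}
\end{align}
Let the SNR be of order $M^\beta$, $\beta\ge0$. We count the beamwidth cells in which an estimator misses a source or reports a false one. Under Assumptions \ref{as:regime} and \ref{as:signal} below, the results are as follows.
\begin{itemize}
\item A one-dimensional search, which needs neither $K$ nor the noise variance, errs in at most $M^{1-s(2\beta+1)/4+o(1)}$ cells. For $\beta>2/s-1/2$, it recovers the whole set of DoA within $o(1/N)$.
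\item No estimator has a smaller worst-case exponent, and none achieves this recovery for all signals when $\beta<2/s-1/2$. Independent Gaussian sources, with powers spread by an arbitrarily small power of $M$, suffice for this converse. The obstruction is a group of order $\log M$ sources, spread over order $\log M$ beamwidths, which hides a weaker source at its centre.
\item For $\beta>0$, the best sublevel set of the MUSIC pseudo-spectrum has worst-case exponent $1-s\beta/2$. It therefore needs $\sqrt N$ times the optimal SNR, up to a factor $M^{o(1)}$.
\end{itemize}

\subsection{Problem formulation and previous works}

The $M\times N$ matrix of observations is
\begin{align*}
\Y=\A\S+\V,\qquad \A=[\a(\theta_1),\ldots,\a(\theta_K)],\qquad
\a(\theta)=M^{-1/2}[1,\erm^{\irm\theta},\ldots,\erm^{\irm(M-1)\theta}]^T .
\end{align*}
The set of DoA is $\Theta=\{\theta_1,\ldots,\theta_K\}\subset\Tbb=\mathbb R/2\pi\mathbb Z$. The noise $\V$ has i.i.d.\ $\mathcal N_{\mathbb C}(0,\sigma^2)$ entries and is independent of $(\Theta,\S)$. We write w.h.p.\ for ``with probability tending to one as $M\to\infty$''.

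\begin{assum}\label{as:regime}
$M/N\to c>0$ and $K/M\to\kappa\in(0,1)$, with $\kappa c<1$. The DoA are independent and uniform on $\Tbb$. Moreover, $\sigma^2=\sigma_0^2M^{-\beta}$ for constants $\sigma_0>0$ and $\beta\ge0$.
\end{assum}

\begin{assum}\label{as:signal}
For some constant $D$, w.h.p.\ $\I\preceq N^{-1}\S\S^*\preceq M^D\I$.
\end{assum}

The signals may thus be deterministic and correlated, as in \cite{vml}. The lower bounds are proved for the following particular signals, which depend on a parameter $\gamma>0$.

\begin{assum}\label{as:gauss}
The powers $p_1,\ldots,p_K$ are i.i.d.\ and independent of the DoA. With probability $(\log M)^{-2}$, source $k$ is \emph{weak} and $p_k=p_0:=2(1-\sqrt{\kappa c})^{-2}$. Otherwise it is \emph{strong} and $p_k$ is uniform on $[M^{2\gamma},2M^{2\gamma}]$. Given the powers and the DoA, the entries of $\S$ are independent, with law $\mathcal N_{\mathbb C}(0,p_k)$ in row $k$.
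\end{assum}

The extreme singular values of a standard complex Gaussian $K\times N$ matrix, divided by $\sqrt N$, converge to $1\pm\sqrt{\kappa c}$ \cite{bs}. Assumption \ref{as:gauss} therefore implies Assumption \ref{as:signal}, and gives $N^{-1}\S\S^*\succeq\mathrm{diag}(p_k/p_0)$ w.h.p.

An estimator returns a set $\hat\Theta\subset\Tbb$. We fix any sequence of tolerances $\rho$ with
\begin{align*}
(M\log M)^{-1}\le\rho=o(1/M).
\end{align*}
An \emph{error} is a point of $\Theta$ at distance more than $\rho$ from $\hat\Theta$, or a point of $\hat\Theta$ at distance more than $\rho$ from $\Theta$. The loss $\Lcal(\hat\Theta)$ is the number of cells $\mathcal C_j=[2\pi j/M,2\pi(j+1)/M)$ that contain an error. By analogy with \cite{vml}, we call $\hat\Theta$ \emph{$N$-consistent} if $N$ times its Hausdorff distance to $\Theta$ tends to zero in probability. Equivalently, $\Lcal(\hat\Theta)=0$ w.h.p.\ for some admissible $\rho$. This criterion does not ask for the number of sources in a group narrower than $\rho$.

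G-MUSIC was introduced in \cite{ml}. It was extended in \cite{vlm} to deterministic signals, with $K$ allowed to grow, under a separation condition. Its $N$-consistency was proved for fixed DoA in \cite{hachem} and for a close pair in \cite{vml}. Resolution probabilities for a given configuration are studied in \cite{smp} for MUSIC and G-MUSIC, and in \cite{mv} for maximum likelihood.

Super-resolution theory bounds the error, or the conditioning of $\A$, in terms of the minimal spacing and the cluster sizes \cite{donoho,moitra,bgy,bg}. The case of several snapshots is treated in \cite{lzgl}, and the exponential rate of ill-conditioning of Fourier submatrices in \cite{su}. These worst-case results do not determine the exponents for random DoA. The relevant groups contain order $\log M$ unequally spaced sources, so losing a constant factor per source changes the power of $M$. For random DoA, the limiting spectral moments of $\A^*\A$ are computed in \cite{rd}, and \cite{tw} bounds the smallest singular value in the square case through Lagrange polynomials. We know of no earlier matching upper and lower bounds for DoA estimation in the present regime.

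Several ingredients of the proofs are classical. The estimator combines Capon's criterion \cite{capon} with beamspace processing \cite{lw} and subtraction of the noise floor. The construction of polynomials from an extremal measure comes from potential theory \cite{st}. Lemma \ref{lem:strip} is in the spirit of sharp inequalities for conjugate functions \cite{baernstein}, and Lemma \ref{lem:hermite} adapts Hermite's contour formula \cite{walsh}. Deformations of point sources that preserve their moments are used for lower bounds in \cite{bgy}.

\subsection{Organization and notations}

Section \ref{sec:geometry} describes how well a direction can be isolated from random sources by a spatial filter. Section \ref{sec:opt} gives the estimator and the converse, and Section \ref{sec:music} treats MUSIC. The proofs are in the appendices.

Throughout, $L=\log M$, and $C$ denotes a constant independent of $M$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We denote by $\Pibs$ the projector onto the orthogonal complement of the range of $\A$, and by $\eta(\theta)=\|\Pibs\a(\theta)\|^2$ the true pseudo-spectrum. The function $\eta_k$ is defined in the same way with source $k$ removed. Finally,
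\begin{align*}
\Eo=1-\frac s2\Big(\beta+\frac12\Big),\qquad \Em=1-\frac{s\beta}{2}.
\end{align*}

\section{Asymptotic behaviour of the nulling filters}
\label{sec:geometry}

\subsection{Directions that can be isolated}

A filter $\f$ with $\f^*\a(\theta)=1$ and $\A^*\f=\mathbf 0$ passes the direction $\theta$ and cancels all the sources. The least noise gain $\|\f\|^2$ of such a filter is $1/\eta(\theta)$. We need filters that also lie close to a small subspace known in advance.

The beams $\a(2\pi l/M)$ form an orthonormal basis of $\mathbb C^M$. Let $\F_j$ have as columns the beams with $|l-j|\le L^5$, indices being taken modulo $M$. For $\nu>0$, a direction $\theta\in\mathcal C_j$ is \emph{$\nu$-isolable} if some $\f$ satisfies
\begin{align}
\f^*\a(\theta)=1,\qquad \A^*\f=\mathbf 0,\qquad \|\f\|^2\le M^\nu,\qquad
\|(\I-\F_j\F_j^*)\f\|\le \erm^{-L^2/2}.
\label{eq:isolable}
\end{align}
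A cell is \emph{$\nu$-bad} if it contains a direction that is at distance more than $\rho$ from $\Theta$ and is not $\nu$-isolable.

\begin{proposition}\label{prop:filters}
Let $\nu,\epsilon>0$ and $0<t<s$. Under Assumption \ref{as:regime}, w.h.p.\ there are at most $M^{1-s\nu/2+\epsilon}$ cells that are $\nu$-bad, and
\begin{align}
\sum_{k=1}^K\eta_k(\theta_k)^{-t/2}\le M^{1+\epsilon}.
\label{eq:sum}
\end{align}
\end{proposition}

The proof is in Appendix \ref{app:filters}.

\subsection{Crowded windows}

We next describe configurations in which a direction is hard to isolate. Let $v=\alpha L/M$, with $\alpha>0$ constant. The \emph{window} centred at $\theta_*$ is the arc of points $\theta_*+x$ parametrized by
\begin{align}
\tan(x/2)=\sinh v\,\tanh\xi,\qquad \xi\in\mathbb R.
\label{eq:coord}
\end{align}
Its length is $(4+o(1))v$. Write $\a_\xi=\a(\theta_*+x)$ and $\C(\xi)=\a_\xi\a_\xi^*$. Given real numbers $\xi_1,\ldots,\xi_q$, put
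\begin{align*}
w(\xi)=\frac{\cosh\xi-\tanh v}{\cosh\xi+\tanh v},\qquad
H(\xi)=w(\xi)^{-(M-1)/2}\prod_{\ell=1}^q\tanh\frac{\xi-\xi_\ell}2,
\end{align*}
and let $H_\ell$ be $H$ without the factor of index $\ell$.

\begin{lemma}\label{lem:hermite}
Let $\xi_0,\ldots,\xi_q$ be distinct. There are complex numbers $c_\ell$ such that
\begin{align}
\Big\|\a_{\xi_0}-\sum_{\ell=1}^qc_\ell\a_{\xi_\ell}\Big\|\le|H(\xi_0)|,\qquad
|c_\ell|=\frac{2|H(\xi_0)|}{|H_\ell(\xi_\ell)\sinh(\xi_\ell-\xi_0)|}.
\label{eq:first}
\end{align}
Moreover,
\begin{align}
\Big\|\C(\xi_0)+\sum_{\ell=1}^q\big(\chi_{0,\ell}\C(\xi_\ell)+\chi_{1,\ell}\C'(\xi_\ell)\big)\Big\|\le H(\xi_0)^2,
\label{eq:second}
\end{align}
with the real coefficients
\begin{align*}
\chi_{1,\ell}=\frac{4H(\xi_0)^2}{H_\ell(\xi_\ell)^2\sinh(\xi_\ell-\xi_0)},\qquad
\chi_{0,\ell}=-\chi_{1,\ell}\Big(2\frac{H_\ell'(\xi_\ell)}{H_\ell(\xi_\ell)}+\coth(\xi_\ell-\xi_0)\Big).
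\end{align*}
\end{lemma}

Let $\delta=L^{-1/2}$. The \emph{core} of a window is $\{|\xi|\le\delta\}$, its \emph{hole} is $\{|\xi|\le3\delta\}$, and its \emph{ring} is $\{3\delta<|\xi|\le\log L\}$. The core has angular length of order $\sqrt L/M$. Under Assumption \ref{as:gauss}, let $\xi_1,\ldots,\xi_q$ be the positions of the sources in the ring. The window is \emph{$\nu$-crowded} if
\begin{enumerate}
\item[(i)] the hole contains exactly one source, which is weak and lies in the core, and the ring contains no weak source;
\item[(ii)] $q\le L^{3/2}$, and $|\xi_\ell-\xi_{\ell'}|\ge L^{-3}$ for $\ell\ne\ell'$;
\item[(iii)] $H(\xi)^2\le M^{-\nu}$ throughout the core;
\item[(iv)] $H_\ell(\xi_\ell)^2\ge M^{-\nu-\gamma}$ for $\ell=1,\ldots,q$.
\end{enumerate}

\begin{proposition}\label{prop:crowds}
Under Assumptions \ref{as:regime} and \ref{as:gauss}, let $\nu>0$ satisfy $\nu+\gamma<2/s$. There are $\alpha>0$ and a deterministic family of disjoint windows of which, w.h.p., at least $M^{1-s(\nu+\gamma)/2}$ are $\nu$-crowded.
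\end{proposition}

Lemma \ref{lem:hermite} and Proposition \ref{prop:crowds} are proved in Appendix \ref{app:crowds}.

\section{Analysis of the optimal performance}
\label{sec:opt}

\subsection{A beamspace estimator}

Let $\hat\R_j=N^{-1}\F_j^*\Y\Y^*\F_j$, and let $\hat\sigma^2$ be the smallest eigenvalue found among these $M$ matrices. With $\epsilon_N=L^3/\sqrt N$, define
\begin{align*}
\T_j=\hat\R_j-(1-\epsilon_N)\hat\sigma^2\I,\qquad
\hat p(\theta)=\frac1{\a(\theta)^*\F_j\T_j^{-1}\F_j^*\a(\theta)}\quad(\theta\in\mathcal C_j),
\end{align*}
and
\begin{align}
\hat\Theta^{(b)}=\{\theta:\hat p(\theta)\ge1/4\}.
\label{eq:estimator}
\end{align}
The level $1/4$ uses the normalization of the signals in Assumption \ref{as:signal}. No other parameter of the model is used.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:regime} and \ref{as:signal}, for every $\epsilon>0$, w.h.p.\ $\Theta\subset\hat\Theta^{(b)}$ and
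\begin{align*}
\Lcal(\hat\Theta^{(b)})\le M^{\Eo+\epsilon}.
\end{align*}
In particular, $\hat\Theta^{(b)}$ is $N$-consistent if $\beta>2/s-1/2$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Since the beamspaces are small, their noise floor can be subtracted with relative accuracy $\epsilon_N$. A filter is then usable up to a noise gain of about $\sqrt N/\sigma^2$.

\subsection{A lower bound for all estimators}

\begin{theorem}\label{th:lower}
Suppose that $\beta<2/s-1/2$, and that Assumptions \ref{as:regime} and \ref{as:gauss} hold with $0<\gamma<\Eo$. Then every estimator $\hat\Theta$ satisfies, w.h.p.,
\begin{align*}
\Lcal(\hat\Theta)\ge M^{\Eo-\gamma},
\end{align*}
even if it knows $K$, $\sigma^2$ and the law of the sources. In particular, no estimator is $N$-consistent.
\end{theorem}

The proof, in Appendix \ref{app:lower}, shows that the weak source of a crowded window is statistically invisible. Its contribution to the covariance matrix can be absorbed by slightly changing the positions and powers of its neighbours, and this change almost preserves their law.

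\begin{remark}
Since $\gamma$ can be arbitrarily small, Theorems \ref{th:upper} and \ref{th:lower} identify $\Eo$ as the optimal worst-case exponent over the signals of Assumption \ref{as:signal}, for any $D>0$. When the noise variance is fixed, as in \cite{vml}, the optimal worst-case fraction of erroneous cells is $M^{-s/4+o(1)}$.
\end{remark}

\section{Analysis of the performance of MUSIC}
\label{sec:music}

\subsection{Sublevel sets of the pseudo-spectrum}

Let $\hat\Pibs$ be the spectral projector of $\Y\Y^*$ associated with its $M-K$ smallest eigenvalues. Put
\begin{align*}
\hat\eta(\theta)=\|\hat\Pibs\a(\theta)\|^2,\qquad \hat\Theta_\tau=\{\theta:\hat\eta(\theta)\le\tau\}.
\end{align*}

\begin{theorem}\label{th:music}
Suppose that Assumption \ref{as:regime} holds with $\beta>0$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{as:signal}, for $\tau=\sigma^2L$ and every $\epsilon>0$, w.h.p.\ $\Lcal(\hat\Theta_\tau)\le M^{\Em+\epsilon}$. This estimator is thus $N$-consistent if $\beta>2/s$.
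\item[(b)] If $\beta<2/s$ and Assumption \ref{as:gauss} holds with $0<\gamma<\Em$, then w.h.p.\ $\inf_\tau\Lcal(\hat\Theta_\tau)\ge M^{\Em-\gamma}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:music}. Part (b) allows the level to be chosen with knowledge of the true DoA. It concerns sublevel sets, and does not cover the rule that selects the $K$ deepest local minima.

\begin{remark}
In the setting of part (b), there is w.h.p.\ a $(\beta+\gamma)$-crowded window. By \eqref{eq:first} applied to its weak source, $N^{-1/2}\A\S$ is within $CM^{-(\beta+\gamma)/2}$ of a matrix of rank $K-1$. The smallest signal eigenvalue is therefore $o(\sigma^2)$. For $2/s-1/2<\beta<2/s$, the estimator \eqref{eq:estimator} is $N$-consistent although the separation condition fails.
\end{remark}

\subsection{Numerical examples}

The following values are computed from \eqref{eq:J} and \eqref{eq:s}. The last column ignores factors $M^{o(1)}$.
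\begin{center}
\begin{tabular}{ccccc}
\hline
load $\kappa$ & $s$ & optimal threshold for $\beta$ & threshold in Theorem \ref{th:music} & optimal fraction of erroneous cells, $\beta=0$\\
\hline
0.290 & $2/3$ & 2.5 & 3 & $M^{-1/6}$\\
0.453 & $1/2$ & 3.5 & 4 & $M^{-1/8}$\\
0.627 & $1/3$ & 5.5 & 6 & $M^{-1/12}$\\
\hline
\end{tabular}
\end{center}
The two thresholds tend to $3/2$ and $2$ as $\kappa\to0$, and diverge as $\kappa\to1$.

\section{Conclusion}

For a uniform linear array with independent uniform DoA at a fixed load, we have found the optimal worst-case error exponent at every polynomial SNR, and the SNR exponent at which the set of DoA becomes recoverable. A one-dimensional search attains both, whereas thresholded MUSIC loses a factor $\sqrt N$ in SNR. The results concern exponents only, and the logarithmic factors in the estimator have not been tuned for practical sizes. We have not treated the critical values of $\beta$, a converse with bounded power ratios, or the exponents of G-MUSIC and of MUSIC with peak selection.

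\appendices

\section{Proof of Proposition \ref{prop:filters}}
\label{app:filters}

We identify $\Tbb$ with $(-\pi,\pi]$ and denote by $m$ its uniform probability measure. Let $P_r(x)=\sinh r/(\cosh r-\cos x)$ be the Poisson kernel. For $0<r\le1$, it satisfies $P_r(x)\asymp r/(r^2+x^2)$ and $|P_r'|\le P_r/r$. Put
\begin{align*}
\varphi(x)=\log|1-\erm^{\irm x}|,\qquad
\varphi_r=P_r*\varphi+\frac r2=\frac12\log\Big(4\sin^2\frac x2+4\sinh^2\frac r2\Big),\qquad b_r=\varphi_r-\varphi\ge0 .
\end{align*}
Let $\Gcal$ be the set of \emph{nonnegative} functions of the form
\begin{align*}
g=\bar g+\varphi*\omega-\varphi,
\end{align*}
where $\omega$ is a probability measure with a continuous density and $\bar g$ is a constant. Necessarily $\bar g=\int g\,\drm m$. The function $b_r$ belongs to $\Gcal$ and has mean $r/2$. For $g\in\Gcal$,
\begin{align}
g\le g_r:=P_r*g+b_r=\bar g+\varphi_r*\omega-\varphi,\qquad g_r\in\Gcal,\qquad \bar g_r=\bar g+r/2.
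\label{eq:smooth}
\end{align}
Set $n_1=\lfloor M/L^4\rfloor$, $n_2=\lceil L^2\rceil$ and $n=M-n_1n_2$, so that $n/M\to1$. For a finite set $\Lambda\subset\Tbb\setminus\{0\}$, define
\begin{align*}
\Ecal(\Lambda)=\sup_{g\in\Gcal}\Big\{\sum_{x\in\Lambda}g(x)-n\bar g\Big\}.
\end{align*}

\begin{lemma}\label{lem:poly}
If $|\Lambda|\le n$, there is a polynomial $p$ of degree at most $n$ that vanishes at $\erm^{\irm x}$ for $x\in\Lambda$, has all its other zeros on the circle $|z|=\erm^{1/n}$, and satisfies
\begin{align*}
p(1)=1,\qquad |p(\erm^{\irm y})|\le C(1+n|y|)^C\erm^{\Ecal(\Lambda)}\quad(y\in\Tbb).
\end{align*}
\end{lemma}

\begin{proof}
Let $r=1/n$. For a positive measure $\mu$ of mass $n-|\Lambda|$ on $\Tbb$, set
\begin{align*}
u_\mu(y)=\sum_{x\in\Lambda}[\varphi_r(y-x)-\varphi(x)]+\int[\varphi_r(y-x)-\varphi_r(x)]\,\drm\mu(x).
\end{align*}
The quantity $\int u_\mu\drm\omega$, with $\omega$ a probability measure, is affine and weakly continuous in each of $\mu$ and $\omega$. Both range over compact convex sets, so there is a saddle point $(\mu,\omega)$ by the minimax theorem \cite{sion}. Let $w_0=-\min(\varphi_r*\omega-\varphi_r)$ and $g=w_0+\varphi_r*\omega-\varphi$. Then $g\ge b_r\ge0$, so $g\in\Gcal$ with $\bar g=w_0+r/2$. Minimizing over the first measure with $\omega$ fixed gives
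\begin{align*}
\max u_\mu=\sum_{x\in\Lambda}(g(x)-w_0)-(n-|\Lambda|)w_0\le\Ecal(\Lambda)+1/2 .
\end{align*}
Round the distribution function of $\mu$ down to an integer. This gives a measure $\mu'=\sum_j\delta_{x_j}$ of the same mass. The two distribution functions differ by at most one, so integration by parts yields
\begin{align*}
|u_{\mu'}(y)-u_\mu(y)|\le\int_{-\pi}^\pi|\varphi_r'(x-y)-\varphi_r'(x)|\,\drm x\le C\log(2+n|y|).
\end{align*}
For the last step, use $|\varphi_r'(x)|\le C/(|x|+r)$ on $|x|\le2|y|+r$, and $|\varphi_r''(x)|\le C/(|x|+r)^2$ elsewhere. Since $\varphi\le\varphi_r$, the polynomial
\begin{align*}
p(z)=\prod_{x\in\Lambda}\frac{1-z\erm^{-\irm x}}{1-\erm^{-\irm x}}\prod_j\frac{1-z\erm^{-r-\irm x_j}}{1-\erm^{-r-\irm x_j}}
\end{align*}
satisfies $\log|p(\erm^{\irm y})|\le u_{\mu'}(y)$.
\end{proof}

The function $J$ enters through the next inequality.

\begin{lemma}\label{lem:strip}
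For $g\in\Gcal$ and $0<t<1$,
\begin{align*}
\int(\erm^{tg}-1)\,\drm m\le tJ(t)\sinh\bar g .
\end{align*}
\end{lemma}

\begin{proof}
The function $F(z)=\bar g+\int\log(1-z\erm^{-\irm y})\drm\omega(y)-\log(1-z)$ is analytic in the unit disc. Its real part is the Poisson integral of $g$, hence positive. Its imaginary part is bounded, and its boundary value at $\erm^{\irm x}$, $0<x<2\pi$, is a constant plus $\pi\omega((x,2\pi))$. After adding an imaginary constant, $F$ thus takes values in the half-strip $\{\mathrm{Re}\,z>0,\ |\mathrm{Im}\,z|<\pi/2\}$. Write $F(0)=\bar g+\irm\vartheta$.

Let $\Phi$ map the disc conformally onto this half-strip, with $\Phi(0)=F(0)$. Littlewood's theorem \cite[Th.~1.7]{duren} states that subordination does not increase Hardy norms of any positive order. Applied to $\erm^F$ and $\erm^\Phi$, it gives
\begin{align*}
\int(\erm^{tg}-1)\,\drm m\le t\int_0^\infty\erm^{tu}m_\vartheta(u)\,\drm u,\qquad
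m_\vartheta(u)=m\{x:\mathrm{Re}\,\Phi(\erm^{\irm x})>u\}.
\end{align*}
The map $\sinh$ sends the half-strip onto the right half-plane, and the part $\mathrm{Re}\,z>u$ of its boundary onto $\{\irm y:|y|>\cosh u\}$. Computing the harmonic measure of this set from $\sinh(\bar g+\irm\vartheta)$, we find
\begin{align*}
\cot(\pi m_\vartheta(u))=\frac{\cosh^2u-\sinh^2\bar g-\sin^2\vartheta}{2\sinh\bar g\,\cos\vartheta\,\cosh u}.
\end{align*}
Thus $m_0-m_\vartheta$ has the sign of $(\cosh^2u-\sinh^2\bar g)(1-\cos\vartheta)-\sin^2\vartheta$. It changes sign at most once, from negative to positive. Its integral is zero, because $\int m_\vartheta\,\drm u=\mathrm{Re}\,\Phi(0)=\bar g$ for every $\vartheta$. Hence $\int\erm^{tu}m_\vartheta\,\drm u\le\int\erm^{tu}m_0\,\drm u$. Finally,
\begin{align*}
m_0(u)=\frac2\pi\arctan\frac{\sinh\bar g}{\cosh u}\le\frac2\pi\frac{\sinh\bar g}{\cosh u}.
\end{align*}
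\end{proof}

\begin{lemma}\label{lem:moment}
Let $0<t<s$. There is an event $\Omega$, of probability tending to one, such that
\begin{align*}
\Ebb\big[\erm^{t\Ecal(\Lambda)}\mathbf 1_\Omega\big]\le M^{o(1)}
\end{align*}
both for $\Lambda=\Theta-\theta$ with $\theta$ deterministic, and for $\Lambda=(\Theta\setminus\{\theta_k\})-\theta_k$.
\end{lemma}

\begin{proof}
Choose $\kappa'>\kappa$ with $\kappa'J(t)<1$. For large $M$, the set $\Lambda$ consists in both cases of at most $\kappa'n$ independent uniform points. Let $R=C_1L/M$ and
\begin{align*}
\Omega=\Big\{\sum_kP_R(y-\theta_k)\le\kappa'n\ \text{ for all }y\Big\}.
\end{align*}
The summands have mean one and are bounded by $C/R$. Chernoff's inequality on a grid of $M$ points, together with $|P_R'|\le P_R/R$, shows that $\Omega$ holds w.h.p.\ if $C_1$ is large. By the semigroup property, the same bound then holds for $P_r$ whenever $r\ge R$.

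\emph{Functions of large mean.} On $\Omega$, \eqref{eq:smooth} gives
\begin{align*}
\sum_\Lambda g-n\bar g\le\sum_\Lambda b_R-(1-\kappa')n\bar g .
\end{align*}
By Lemma \ref{lem:strip}, $\Ebb\exp(t\sum_\Lambda b_R)\le\exp(\kappa'ntJ(t)\sinh(R/2))\le M^{C_1}$. Put $C_2=C_1/(t(1-\kappa'))$. The supremum over the functions with $n\bar g\ge C_2L$ then contributes at most one to the expectation.

\emph{Distant points.} Suppose now that $n\bar g\le C_2L$, and fix $\zeta\in(0,1)$. In the rest of the proof, $C$ does not depend on $\zeta$. Among the radii $r=2^iR/\zeta$, $1\le i\le\lceil1/\zeta\rceil$, there is one, depending on $g$, for which
\begin{align*}
n\int_{r/2<|y|\le r}g\,\drm m\le C_2\zeta L .
\end{align*}
For $|x|>r$ and $|y|\le r/2$, we have $b_R(x)\le C(R^2/r)P_r(x)$ and $P_R(x-y)\le C(R/r)P_r(x)$. Using $g\le P_R*g+b_R$, we obtain on $\Omega$
\begin{align*}
\sum_{x\in\Lambda,\,|x|>r}g(x)
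&\le\kappa'n\int_{|y|>r/2}g\,\drm m+C\frac Rr(n\bar g+nR)\\
&\le\kappa'n\int_{|y|>r}g\,\drm m+C\zeta L.
\end{align*}
With $h=\zeta L/M$, it follows that $\sum_\Lambda g-n\bar g\le Z_g+C\zeta L$, where
\begin{align*}
Z_g=\sum_{x\in\Lambda,\,|x|\le r}g_h(x)-W_g,\qquad
W_g=n\bar g-\kappa'n\int_{|y|>r}g\,\drm m\in[0,C_2L].
\end{align*}

\emph{Nearby points.} Fix $g$. By independence, the inequality $tg\le\erm^{tg_h}-1$ and Lemma \ref{lem:strip},
\begin{align*}
\log\Ebb\,\erm^{tZ_g}\le\kappa'n\int(\erm^{tg_h}-1)\,\drm m-tn\bar g
\le tn\big[\kappa'J(t)\sinh(\bar g+h/2)-\bar g\big]\le\zeta L
\end{align*}
for large $M$, because $\bar g+h/2=O(L/M)$ and $\kappa'J(t)<1$.

It remains to take the supremum over $g$. The term $b_h$ of $g_h$ does not depend on $g$. The other term, $P_h*g$, is bounded by $C/\zeta$ and has derivative bounded by $C/(\zeta h)$. The ratio $r/h$ takes finitely many values, all independent of $M$. On $\Omega$, the interval $[-r,r]$ contains at most $Crn\le C_\zeta L$ points of $\Lambda$. Apply the Arzel\`a--Ascoli theorem to the functions $y\mapsto P_h*g(hy)$, and discretize $W_g/L$. This gives a deterministic family of functions $g'$ of our class, whose size is bounded in terms of $\zeta$, such that $\sup_gZ_g\le\max_{g'}Z_{g'}+\zeta L$ on $\Omega$. The expectation in the lemma is therefore at most $1+C_\zeta M^{C\zeta}$, and $\zeta$ is arbitrary.
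\end{proof}

We can now prove the proposition. Take $p$ from Lemma \ref{lem:poly} and set
\begin{align*}
\phi(z)=p(z)\Big(\frac1{n_1}\sum_{i=0}^{n_1-1}z^i\Big)^{n_2}.
\end{align*}
Its degree is less than $M$, so $\phi(\erm^{\irm y})=\f^*\a(y)$ for some $\f$. At $\erm^{\irm y}$, the second factor has modulus at most $\min(1,\pi/(n_1|y|))^{n_2}$. This is at most $\erm^{-L^2}$ when $|y|\ge\erm\pi/n_1$, and only $O(L^4)$ beams lie outside this range. Expanding $\f$ on the beams gives
\begin{align}
\|\f\|\le L^C\erm^{\Ecal(\Lambda)},\qquad
\|(\I-\F_j\F_j^*)\f\|\le M^C\erm^{-L^2}\erm^{\Ecal(\Lambda)}
\label{eq:filter}
\end{align}
for every cell $\mathcal C_j$ within a beamwidth of the origin. The same construction applies around any other direction. Around $\theta_k$, it gives $\eta_k(\theta_k)^{-1/2}\le L^C\erm^{\Ecal(\Lambda)}$, so \eqref{eq:sum} follows from Lemma \ref{lem:moment} and Markov's inequality.

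Next take a grid of $O(ML^3)$ points with mesh at most $1/(ML^3)$, and a small $\epsilon'>0$. By Lemma \ref{lem:moment}, w.h.p.\ the bound $\Ecal(\Theta-\theta_0)\le(\nu/2-\epsilon')L$ fails for at most $M^{1-t(\nu/2-\epsilon')+\epsilon'}$ grid points $\theta_0$.

Let $\theta$ be at distance more than $\rho$ from $\Theta$, and suppose that its nearest grid point $\theta_0$ satisfies this bound. Build $\phi$ for $\Lambda=\Theta-\theta_0$. In the disc $|z-1|\le1/(2ML)$, it has no zero, and its modulus is at most $\max(1,|z|)^M\|\f\|\le M^\nu$. Harnack's inequality for $\nu L-\log|\phi|$ gives
\begin{align*}
\log|\phi(\erm^{\irm(\theta-\theta_0)})|\ge-C/L .
\end{align*}
By \eqref{eq:filter}, a multiple of the corresponding filter satisfies \eqref{eq:isolable}. Every $\nu$-bad cell thus lies within one mesh of an exceptional grid point. Taking $t$ close to $s$ and $\epsilon'$ small completes the proof.

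\section{Proofs of Lemma \ref{lem:hermite} and Proposition \ref{prop:crowds}}
\label{app:crowds}

\subsection{Proof of Lemma \ref{lem:hermite}}

We may assume $\theta_*=0$. Let $\mu\in\{1,2\}$, $d=\mu(M-1)$ and $u(x)=\sum_{j=0}^du_j\erm^{\irm(j-d/2)x}$. With $y=\tan(x/2)$, we have $u=P(y)(1+y^2)^{-d/2}$ for a polynomial $P$ of degree at most $d$. In the coordinate \eqref{eq:coord},
\begin{align*}
u\,w^{d/2}=P(\sinh v\tanh\xi)\Big(\frac{\cosh\xi}{\cosh v\cosh\xi+\sinh v}\Big)^d .
\end{align*}
The right side is analytic and bounded on the strip $|\mathrm{Im}\,\xi|\le\pi/2$, where $\mathrm{Re}\cosh\xi\ge0$. On the two boundary lines, $y$ is real and $|w|=1$, so its modulus is at most $\|u\|_\infty$. On these lines, each factor $\tanh((\xi-\xi_\ell)/2)$ has modulus one, and $|\sinh(\xi-\xi_0)|=\cosh(\mathrm{Re}\,\xi-\xi_0)$. Since $\int_{\mathbb R}\drm y/\cosh y=\pi$, the residue theorem gives
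\begin{align*}
\Big|\frac{u(\xi_0)}{H(\xi_0)^\mu}+\sum_{\ell=1}^q\mathop{\mathrm{Res}}_{\xi=\xi_\ell}\frac{u(\xi)}{H(\xi)^\mu\sinh(\xi-\xi_0)}\Big|\le\|u\|_\infty,
\end{align*}
where $u$ is now viewed as a function of $\xi$.

Let $\f$ be an arbitrary unit vector. The choice $\mu=1$, $u=\erm^{-\irm(M-1)x/2}\f^*\a(x)$ gives \eqref{eq:first}. The choice $\mu=2$, $u=|\f^*\a(x)|^2$ gives \eqref{eq:second}, because $\tanh^{-2}(z/2)=4z^{-2}+O(1)$ and the matrix in \eqref{eq:second} is Hermitian.

\subsection{Proof of Proposition \ref{prop:crowds}}

Define $\alpha$ by $2\alpha\kappa sJ'(s)=\nu+\gamma/2$, put $V=Mv=\alpha L$, and fix order $M/L$ disjoint windows. Let $G(\xi)=-\log|\tanh(\xi/2)|$. The set $\{G>u\}$ equals $\{|\tanh\xi|<1/\cosh u\}$, so
\begin{align}
\frac1\pi\int_{\mathbb R}\frac{\erm^{tG(\xi)}-1}{\cosh^2\xi}\,\drm\xi=tJ(t),\qquad0\le t<1 .
\label{eq:mgf}
\end{align}
Let $\tilde G(\xi)=G(|\xi|+\delta)$, and let $X$ be the sum of $\tilde G$ over the strong sources of the ring. On the real line, $w\ge\erm^{-2v}$. Hence $|H|\le\erm^{V-X}$ on the core.

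Suppose first that the number of sources is Poisson with mean $K$, so that the windows are independent. The hole has mean occupancy of order $\sqrt L$, and condition (i) has probability $M^{-o(1)}$. This condition is independent of the strong sources in the ring, which form a Poisson process of intensity
\begin{align*}
\lambda(\xi)=(1+o(1))\frac{\kappa V}{\pi\cosh^2\xi}.
\end{align*}
Let $\tilde{\mathbb P}$ be the law under which this intensity is replaced by $\erm^{s\tilde G}\lambda$. By \eqref{eq:s}, \eqref{eq:mgf} and dominated convergence, the integrals over the ring satisfy
\begin{align*}
\int(\erm^{s\tilde G}-1)\lambda=(s+o(1))V,\qquad
\int\tilde G\erm^{s\tilde G}\lambda=(1+\kappa sJ'(s)+o(1))V,\qquad
\int\tilde G^2\erm^{s\tilde G}\lambda=O(L).
\end{align*}
Under $\tilde{\mathbb P}$, Chebyshev's inequality gives $2(X-V)=(\nu+\gamma/2+o(1))L$ w.h.p., which implies (iii). The tilted intensity has total mass $O(L)$ and is bounded by $CL^{3/2}$. The expected number of pairs closer than $L^{-3}$ is then $O(L^{-1/2})$, so (ii) also holds w.h.p. On these events,
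\begin{align*}
\frac{\drm\mathbb P}{\drm\tilde{\mathbb P}}=\exp\big(-s(X-V)+o(L)\big)=M^{-s(\nu+\gamma/2)/2+o(1)} .
\end{align*}
Each window therefore satisfies (i)--(iii) with probability at least $M^{-s(\nu+\gamma/2)/2-o(1)}$.

By Chernoff's inequality, at least $M^{1-s(\nu+\gamma/2)/2-o(1)}$ windows do so, except with probability $\exp(-M^{1/C})$. Conditioning on the presence of exactly $K$ sources multiplies this probability by at most $C\sqrt K$. The same count thus holds w.h.p.\ in the original model.

If such a window violates (iv), apply \eqref{eq:first} with $\xi_\ell$ in the role of $\xi_0$ and the other sources of the ring as nodes. The window then contains a source $k$ with $\eta_k(\theta_k)<M^{-\nu-\gamma}$. By \eqref{eq:sum}, w.h.p.\ there are at most $M^{1+\epsilon-t(\nu+\gamma)/2}$ such sources. For $t$ close to $s$ and $\epsilon$ small, this is negligible compared with the number of windows found above.

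\section{Proof of Theorem \ref{th:upper}}
\label{app:upper}

Condition on $(\Theta,\S)$. Let $d\asymp L^5$ be the number of columns of $\F_j$, and write
\begin{align*}
N^{-1/2}\F_j^*\Y=\X_j+\sigma\Z_j,\qquad \X_j=N^{-1/2}\F_j^*\A\S .
\end{align*}
The entries of $\Z_j$ are i.i.d.\ $\mathcal N_{\mathbb C}(0,1/N)$. Let $\Q_j$ be the projector onto the range of $\X_j^*$, whose rank is at most $d$.

The singular values of a standard Gaussian $d\times d'$ matrix, $d\le d'$, lie within $C\sqrt d$ of $\sqrt{d'}$ with probability at least $1-2\erm^{-d}$ \cite{vershynin}. Hence, w.h.p.\ and for all $j$, both $\|\Z_j\Z_j^*-\I\|$ and $\|\Z_j\Q_j\|$ are $O(\sqrt{d/N})=o(\epsilon_N)$. For any vector $\h$,
\begin{align*}
2\sigma|\h^*\X_j\Z_j^*\h|\le\tfrac12\|\X_j^*\h\|^2+2\sigma^2\|\Z_j\Q_j\|^2\|\h\|^2 .
\end{align*}
It follows that, uniformly in $j$,
\begin{align}
\tfrac12\X_j\X_j^*+\sigma^2(1-o(\epsilon_N))\I\preceq\hat\R_j\preceq\tfrac32\X_j\X_j^*+\sigma^2(1+o(\epsilon_N))\I .
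\label{eq:sandwich}
\end{align}

Fix $0<\nu<\beta+1/2$. If $\theta\in\mathcal C_j$ is $\nu$-isolable, take $\f$ as in \eqref{eq:isolable} and put $\h=\F_j^*\f$. Since $\|\A\|^2\le M$,
\begin{align}
\h^*\F_j^*\a(\theta)=1+o(1),\qquad \tfrac12\le\|\h\|^2\le M^\nu,\qquad \|\X_j^*\h\|^2\le M^{D+1}\erm^{-L^2}.
\label{eq:h}
\end{align}
Such a direction exists w.h.p.\ by Proposition \ref{prop:filters}. Then \eqref{eq:sandwich} and \eqref{eq:h} give $\hat\sigma^2=\sigma^2(1+o(\epsilon_N))$, and therefore
\begin{align*}
\tfrac12\X_j\X_j^*\prec\T_j\preceq\tfrac32\X_j\X_j^*+2\sigma^2\epsilon_N\I .
\end{align*}

Now $\hat p(\theta)$ is the minimum of $\h^*\T_j\h$ subject to $\h^*\F_j^*\a(\theta)=1$. At $\theta=\theta_k$, every feasible $\h$ satisfies $\|\X_j^*\h\|^2\ge\|\A^*\F_j\h\|^2\ge1$. Hence $\hat p(\theta_k)\ge1/2$ and $\Theta\subset\hat\Theta^{(b)}$. At a $\nu$-isolable direction, \eqref{eq:h} gives
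\begin{align*}
\hat p(\theta)\le C\big(M^{D+1}\erm^{-L^2}+\sigma^2\epsilon_NM^\nu\big)\longrightarrow0 .
\end{align*}
All errors therefore lie in $\nu$-bad cells. The theorem follows from Proposition \ref{prop:filters} with $\nu$ close to $\beta+1/2$.

\section{Proof of Theorem \ref{th:lower}}
\label{app:lower}

Let $\nu=\beta+1/2+\gamma$. By Proposition \ref{prop:crowds}, w.h.p.\ at least $M^{\Eo-s\gamma}$ windows are $\nu$-crowded.

\emph{Conditioning.} Divide each ring into bins whose length in the coordinate $\xi$ is between $L^{-5}/2$ and $L^{-5}$. The bins, the cores, the remainders of the holes and the rest of $\Tbb$ form a partition. Let $\mathcal F$ record, for each source, its type (weak or strong) and the element of the partition that contains it. Given $\mathcal F$, the positions and powers are independent, and each DoA is uniform on its element.

Let $\mathcal W$ be the set of windows that are $\nu$-crowded for at least one configuration compatible with $\mathcal F$. It is determined by $\mathcal F$ and contains the crowded windows. The logarithmic derivative of $w^{(M-1)/2}$ is $O(L)$ on the real line. Moving the sources within their bins therefore changes $\log|H|$ on the core, and each $\log|H_\ell(\xi_\ell)|$, by $O((qL^3+L)L^{-5})=o(1)$. In a window of $\mathcal W$, every compatible configuration thus satisfies (i)--(iv) up to factors of two.

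Fix a window of $\mathcal W$, and condition also on the positions and powers of all the sources outside its hole and ring. Two variables remain, and they are independent: the position $\xi_0$ of the weak source, and $z=(\xi_\ell,p_\ell)_{\ell\le q}$. The law $\pi$ of $z$ is carried by a box $\mathcal B$, on which its density is constant up to a factor $1+o(1)$. Given $\xi_0$ and $z$, the snapshots are i.i.d.\ centred Gaussian with covariance
\begin{align*}
\R(z)+p_0\C(\xi_0),\qquad \R(z)=\R_0+\sum_{\ell=1}^qp_\ell\C(\xi_\ell),
\end{align*}
where $\R_0\succeq\sigma^2\I$ is fixed.

\emph{Absorbing the weak source.} Fix $\xi_0$ in the core, and consider on $\mathcal B$ the differential system
\begin{align*}
\dot\xi_\ell=\chi_{1,\ell}/p_\ell,\qquad \dot p_\ell=\chi_{0,\ell},
\end{align*}
with the coefficients of Lemma \ref{lem:hermite}. These depend on the positions only. Conditions (iii) and (iv) give $|\chi_{1,\ell}|\le CM^\gamma/\delta$. By (ii), the logarithmic derivatives that occur in $\chi_{0,\ell}$ and $\partial\chi_{1,\ell}/\partial\xi_\ell$ are $O(L^5)$. All three quantities are thus at most $M^{\gamma+o(1)}$ in modulus.

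Since $p_\ell\asymp M^{2\gamma}$, each coordinate moves at a speed of at most $M^{-\gamma+o(1)}$ times the length of its side of $\mathcal B$. The divergence of the field is also at most $M^{-\gamma+o(1)}$ in modulus.

Let $\mathcal B'$ be obtained from $\mathcal B$ by removing a fraction $L^{-2}$ at both ends of each side. Then $\pi(\mathcal B')=1-o(1)$. Trajectories issued from $\mathcal B'$ stay in $\mathcal B$ up to time $p_0$. The flow $\Psi$ at that time is injective on $\mathcal B'$ and has Jacobian $1+o(1)$. The image of $\pi|_{\mathcal B'}$ under $\Psi$ is therefore within $o(1)$ of $\pi$ in total variation.

Along a trajectory, $\dot\R+\C(\xi_0)$ is the matrix in \eqref{eq:second}. It has rank at most $2q+1$ and norm at most $2M^{-\nu}$. Integrating gives
\begin{align*}
\|\R(\Psi z)+p_0\C(\xi_0)-\R(z)\|_F\le M^{-\nu+o(1)},\qquad z\in\mathcal B'.
\end{align*}
Suppose that $\R\succeq\sigma^2\I$ and $\|\boldsymbol\Delta\|\le\sigma^2/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence between Gaussian samples of size $N$ with covariances $\R+\boldsymbol\Delta$ and $\R$ is at most $N\|\boldsymbol\Delta\|_F^2/\sigma^4$. Here this bound is
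\begin{align*}
M^{1-2\nu+2\beta+o(1)}=M^{-2\gamma+o(1)}.
\end{align*}
Let $\mathbb P_*$ be the law of a sample with covariance $\R(z)$, where $z$ is drawn from $\pi$. By Pinsker's inequality and the change of variables $\Psi$, the law of $\Y$ given $\xi_0$ is within $o(1)$ of $\mathbb P_*$ in total variation. This holds uniformly in $\xi_0$ and in the conditioning, and $\mathbb P_*$ does not depend on $\xi_0$.

\emph{Counting the errors.} Suppose that the arc $\{|\xi|\le2\delta\}$ contains no error. Then $\hat\Theta$ meets this arc, and every point of the intersection is within $\rho$ of the weak source. The weak source thus lies in a set of length at most $2\rho$ determined by $\hat\Theta$. Its DoA is uniform on an arc of length of order $\sqrt L/M$. By the comparison with $\mathbb P_*$, this event has conditional probability at most
\begin{align*}
C\rho M/\sqrt L+o(1)=o(1).
\end{align*}
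By Markov's inequality given $\mathcal F$, w.h.p.\ at least half of the windows of $\mathcal W$ contain an error in their hole. These errors lie in distinct cells. Hence $\Lcal(\hat\Theta)\ge\frac12M^{\Eo-s\gamma}\ge M^{\Eo-\gamma}$ w.h.p.

\section{Proof of Theorem \ref{th:music}}
\label{app:music}

\subsection{Preliminary estimates}

Since $\A\S$ has rank $K$, the singular value of $\Y$ of order $K+1$ is at most $\|\V\|$. Hence $\|\hat\Pibs\A\S\|\le2\|\V\|\le C\sigma\sqrt N$ w.h.p. This gives
\begin{align}
\|\hat\Pibs\A\|\le C\sigma,\qquad \|\hat\Pibs\A_{\mathrm{str}}\|\le C\sigma M^{-\gamma}.
\label{eq:leak}
\end{align}
The second bound holds under Assumption \ref{as:gauss}, with $\A_{\mathrm{str}}$ formed by the columns of the strong sources.

Let $\lambda_i$ be the eigenvalues of $\A^*\A$, and let $0<t<s$. The diagonal entries of $(\A^*\A)^{-1}$ are $1/\eta_k(\theta_k)$. By \eqref{eq:leak}, the concavity of $x^{t/2}$ and \eqref{eq:sum},
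\begin{align*}
\Tr\hat\Pibs(\I-\Pibs)\le\sum_i\min\Big(1,\frac{C\sigma^2}{\lambda_i}\Big)
\le C\sigma^t\,\Tr(\A^*\A)^{-t/2}\le C\sigma^t\sum_k\eta_k(\theta_k)^{-t/2}=o(M),
\end{align*}
where we used $\beta>0$. Thus, w.h.p.,
\begin{align}
\Tr\hat\Pibs\Pibs=M-K-o(M).
\label{eq:trace}
\end{align}

\begin{lemma}\label{lem:rot}
Let $\Q$ be a fixed orthogonal projector of rank $M-K$. Suppose that $\U\Y$ has the law of $\Y$ for every unitary $\U$ that acts as the identity on the kernel of $\Q$. For each fixed $\theta$,
\begin{align*}
\mathbb P\Big(\Tr\hat\Pibs\Q\ge\tfrac12(M-K),\ \ \|\hat\Pibs\a(\theta)\|<\tfrac12\|\Q\a(\theta)\|\Big)\le C\erm^{-M/C}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $\Q\a(\theta)\ne\mathbf 0$. Replace $\Y$ by $\U\Y$, with $\U$ Haar distributed in this group and independent of $\Y$. The trace is unchanged. Given $\Y$, the ratio $\|\hat\Pibs\a(\theta)\|/\|\Q\a(\theta)\|$ becomes $\|\hat\Pibs(\mathbf b+\mathbf u)\|$, where $\mathbf b$ is fixed and $\mathbf u$ is uniform on the unit sphere of the range of $\Q$.

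This is a $1$-Lipschitz function of $\mathbf u$, with mean square at least $\Tr\hat\Pibs\Q/(M-K)\ge1/2$. By L\'evy's inequality \cite{vershynin}, it deviates from its mean by more than $y$ with probability at most $2\erm^{-(M-K)y^2/C}$. Its mean is therefore at least $2^{-1/2}-o(1)$, and the claim follows.
\end{proof}

We apply the lemma on a grid of mesh $\sigma/M^3$, which has polynomial size. The bounds then extend to all $\theta$, since $\|\a'(\theta)\|\le M$.

\subsection{Proof of part (a)}

Given $(\Theta,\S)$, Lemma \ref{lem:rot} applies with $\Q=\Pibs$. Together with \eqref{eq:trace}, it shows that w.h.p.
\begin{align*}
\sqrt{\hat\eta(\theta)}\ge\tfrac12\sqrt{\eta(\theta)}-\sigma/M\quad\text{for all }\theta .
\end{align*}
Let $\tau=\sigma^2L$. By \eqref{eq:leak}, $\Theta\subset\hat\Theta_\tau$. A $\nu$-isolable direction has $\eta(\theta)\ge M^{-\nu}$, so it does not belong to $\hat\Theta_\tau$ if $\nu<\beta$. All errors thus lie in $\nu$-bad cells, and Proposition \ref{prop:filters} with $\nu$ close to $\beta$ gives the result.

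\subsection{Proof of part (b)}

We show that high levels produce false directions, and that low levels miss weak sources.

\emph{Levels $\tau\ge\sigma^2M^{-\gamma/2}$.} Let $\nu=\beta+\gamma$. By Proposition \ref{prop:crowds}, w.h.p.\ at least $M^{\Em-s\gamma}$ windows are $\nu$-crowded. For any point $\xi_0$ of the core of such a window, the coefficient vector in \eqref{eq:first} has norm at most $M^{\gamma/2+o(1)}$. By \eqref{eq:leak},
\begin{align*}
\|\hat\Pibs\a_{\xi_0}\|\le M^{-\nu/2}+C\sigma M^{-\gamma}M^{\gamma/2+o(1)}\le\sigma M^{-\gamma/2+o(1)} .
\end{align*}
The whole core thus belongs to $\hat\Theta_\tau$. It contains points at distance more than $\rho$ from $\Theta$, so $\Lcal(\hat\Theta_\tau)\ge M^{\Em-s\gamma}$.

\emph{Levels $\tau<\sigma^2M^{-\gamma/2}$.} Condition on $(\Theta,\S)$ and on the types. Let $k$ be a weak source and $\s_k$ the corresponding row of $\S$. W.h.p., $\|\s_k\|^2\asymp N$ for all weak $k$. Let $\Pibs_k$ be the projector onto the orthogonal complement of the other steering vectors, and set
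\begin{align*}
\z=\frac{\Pibs_k\Y\s_k^*}{\|\s_k\|^2}=\Pibs_k\a(\theta_k)+\frac{\sigma}{\|\s_k\|}\,\mathbf g .
\end{align*}
Here $\mathbf g$ is standard Gaussian in the range of $\Pibs_k$. We have
\begin{align*}
\Pibs_k\Y=\z\s_k+\Pibs_k\V\big(\I-\s_k^*\s_k/\|\s_k\|^2\big),
\end{align*}
and the last term is independent of $(\z,(\I-\Pibs_k)\Y)$. Given $\z$, Lemma \ref{lem:rot} therefore applies with $\Q=\Pibs_k-\z\z^*/\|\z\|^2$. Its trace condition follows from \eqref{eq:trace}, because $\Tr\hat\Pibs\Q\ge\Tr\hat\Pibs\Pibs-1$.

Next,
\begin{align*}
\|\Q\a(\theta)\|=\sqrt{\eta_k(\theta)}\;\frac{\mathrm{dist}(\z,\mathbb C\,\Pibs_k\a(\theta))}{\|\z\|}.
\end{align*}
The distance is at least the norm of the component of $\sigma\mathbf g/\|\s_k\|$ orthogonal to $\Pibs_k\a(\theta_k)$ and $\Pibs_k\a(\theta)$. Except with probability $C\erm^{-M/C}$, this norm is at least $\sigma/C$, and $\|\z\|\le2$. A union bound over the weak sources and the grid shows that w.h.p.
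\begin{align}
\sqrt{\hat\eta(\theta)}\ge C^{-1}\sigma\sqrt{\eta_k(\theta)}-\sigma/M
\quad\text{for all $\theta$ and all weak $k$.}
\label{eq:floor}
\end{align}

Now fix $k$ and apply Proposition \ref{prop:filters} to the other $K-1$ sources, with $\nu=\gamma/4$. There are $o(M)$ bad cells w.h.p., and $\theta_k$ is uniform and independent of them. With probability $1-o(1)$, the interval $[\theta_k-\rho,\theta_k+\rho]$ thus avoids the bad cells and stays at distance more than $\rho$ from the other sources. In that case, $\eta_k\ge M^{-\gamma/4}$ on this interval.

The types are independent of the DoA. By Markov's inequality, w.h.p.\ this bound holds for at least $K/(2L^2)$ weak sources. By \eqref{eq:floor}, $\hat\eta>\sigma^2M^{-\gamma/2}$ on the corresponding intervals, so all these sources are missed. W.h.p., no cell contains more than $L$ sources. Hence
\begin{align*}
\Lcal(\hat\Theta_\tau)\ge K/(2L^3)\ge M^{\Em-\gamma}.
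\end{align*}
The events used in the two cases do not depend on $\tau$, which completes the proof.

\end{document}
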